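# Minimax-Optimal Constrained Reinforcement Learning with General Parameterization and Few Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted constrained Markov decision processes (CMDPs) with general parameterized policies. Let $H=(1-\gamma)^{-1}$ be the effective horizon and $c_{\rm sl}$ the Slater margin. The best known sample complexity for an $\epsilon$ optimality gap and an $\epsilon$ constraint violation is $\tilde{\mathcal O}(H^7c_{\rm sl}^{-2}\epsilon^{-2})$. We reduce it to $\tilde{\mathcal O}(H^4\epsilon^{-2})$, under weaker assumptions and with the same approximation error terms. The guarantee holds with high probability for a single policy, and the algorithm executes only $\tilde{\mathcal O}(H)$ different policies. Under one further condition, exact feasibility costs $\tilde{\mathcal O}(H^6c_{\rm sl}^{-2}\epsilon^{-2})$ samples. A lower bound shows that both rates are optimal under our assumptions, up to logarithmic factors.

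## 1 Introduction

In a CMDP, an agent maximizes its discounted reward while keeping other discounted sums above given thresholds. When the state space is large, it searches over policies indexed by a parameter $\theta\in\mathbb R^{\mathrm d}$.

For this setting, Mondal and Aggarwal [1] obtained the optimal dependence on $\epsilon$ with a primal-dual accelerated natural policy gradient method (PD-ANPG). Their method uses $\tilde{\mathcal O}(H^7c_{\rm sl}^{-2}\epsilon^{-2})$ samples and $\mathcal O(H^6c_{\rm sl}^{-2}\epsilon^{-2})$ policies, and it controls the expected average over the iterates. To our knowledge, later work has not improved this dependence on $H$ and $c_{\rm sl}$. This leaves a question: *what is the true cost of the horizon and of the constraints under general parameterization?*

We answer it for an optimality gap $\epsilon$ and any violation tolerance $\epsilon_c\in[0,\epsilon]$. Under the assumptions of Section 4, the sample complexity is
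$$\tilde\Theta\left(\frac{H^4}{(\epsilon_c+c_{\rm sl}\epsilon/H)^2}\right).$$
The number of constraints enters only through logarithms. The number of policy updates is polylogarithmic in $1/\epsilon$.

| Result | Violation | Samples | Output |
|---|---|---|---|
| PD-ANPG [1] | $\epsilon$ | $\tilde{\mathcal O}(H^7c_{\rm sl}^{-2}\epsilon^{-2})$ | average |
| PDR-ANPG [2], $\epsilon_{\rm bias}=0$ | $\epsilon$ | $\tilde{\mathcal O}(\epsilon^{-4})$ for fixed $H$ | one policy |
| **Theorem 1** | $\epsilon$ | $\tilde{\mathcal O}(H^4\epsilon^{-2})$ | one policy |
| **Theorem 2** | $0$ | $\tilde{\mathcal O}(H^6c_{\rm sl}^{-2}\epsilon^{-2})$ | one policy |
| **Theorem 3** (lower bound) | $\epsilon$ or $0$ | matches Theorems 1 and 2 | any policy |

*Table 1: Discounted CMDPs with general parameterization. Approximation errors are omitted.*

### 1.1 Challenges and Key Insights

A Lagrange multiplier of size $H/c_{\rm sl}$ inflates the variance of every gradient estimate. We avoid this by solving a short sequence of normalized feasibility problems. The difficulty is that each step must then know which targets are unmet, and finding this out takes about $H^3/\epsilon^2$ samples. We can therefore afford only about $H$ steps, which is too few for a small-step gradient method.

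One batch of trajectories, however, estimates all values and gradients on a ball of radius about $H^{-1/2}$. On this ball we take a proximal step on the *logarithm* of the largest shortfall. The logarithm has a small range, so the step cannot leave the ball. The step is biased because it is fitted to the batch. We remove the bias by moving the proximal center with a natural gradient computed from the next batch. The errors telescope, and a KL potential falls by $\tilde\Omega(1/H)$ per batch on average.

The lower bound hides a good direction among many. A weak signal makes the natural gradient point towards it, so that the assumptions hold. Yet this signal changes the values by only $\tilde{\mathcal O}(H^{-1/2})$ times the target accuracy.

### 1.2 Related Works

**Unconstrained RL:** The KL potential argument is due to Agarwal et al. [3]. Under weak gradient domination, Cesani et al. [4] prove bounds of $\tilde{\mathcal O}(H^4\epsilon^{-2})$ and $\Omega(H^2\epsilon^{-2})$ *trajectories*. Naskar et al. [5] show that Fisher non-degeneracy and a bounded transfer error, when imposed on all of $\mathbb R^{\mathrm d}$, already make every policy near-optimal. Their argument also applies to the assumptions of [1]. For this reason we impose both conditions only on a KL sublevel set, and we prove that the iterates stay there. We also use the one-sided form of the transfer error advocated in [5]. Confinement to a KL ball appears earlier in [6].

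**Constrained RL:** Primal-dual natural policy gradient (NPG) methods were developed in [7, 1], and last-iterate guarantees in [2, 8]. For tabular CMDPs, Vaswani et al. [9] obtain the rate $|\mathcal S||\mathcal A|H^3\epsilon^{-2}$ with $\epsilon$ violation and $|\mathcal S||\mathcal A|H^5c_{\rm sl}^{-2}\epsilon^{-2}$ with none. The $H^5$ lower bound quoted in [1] concerns the second problem, so it does not conflict with Theorem 1.

**Borrowed tools:** Importance-weighted local models are used in [10, 11]. A proximal step followed by a gradient correction is the hybrid scheme of [12]. Bisection on the objective level is classical, and [13] applies it to robust CMDPs. Our lower bound uses slowly absorbing states as in [14] and the Bernstein construction from Bernoulli factories [15].

## 2 Formulation

A CMDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, an unknown transition kernel, a discount factor $\gamma$ and an initial distribution $\rho$. The reward $r$ takes values in $[0,1]$, and the costs $c_1,\dots,c_m$ in $[-1,1]$. The case $m=1$ is that of [1]. The learner runs trajectories from $\rho$, and each transition counts as one sample.

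For a bounded utility $g$, let $J_g^\pi=\mathbf E_\pi\sum_{t\ge0}\gamma^tg(s_t,a_t)$, and let $A_g^\pi$ be the advantage function. Let $d^\pi$ and $\nu^\pi$ be the normalized discounted state and state-action occupancy measures. We write $\pi^*$ for a solution of
$$\max_\pi J_r^\pi\quad\text{subject to}\quad J_{c_i}^\pi\ge0,\quad i=1,\dots,m,$$
and $J_r^*$ for its value.

**Assumption 1.** Some policy $\bar\pi$ satisfies $J_{c_i}^{\bar\pi}\ge c_{\rm sl}$ for all $i$, where $c_{\rm sl}\in(0,H]$.

For parameterized policies $\pi_\theta$, put $J_g(\theta)=J_g^{\pi_\theta}$ and $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. Define
$$F(\theta)=\mathbf E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top],\qquad D_\pi(\theta)=\mathbf E_{s\sim d^\pi}\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).$$
Finally, set $\lambda=2H/c_{\rm sl}\ge2$, which is the value $\lambda_{\max}$ of [1].

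## 3 Algorithm

The main subroutine receives utilities $g_0,\dots,g_m$ with values in $[-1,1]$, targets $b_0,\dots,b_m\le H$ and an accuracy $\xi\in(0,1]$. It seeks a parameter at which every *shortfall* $f_i(\theta)=b_i-J_{g_i}(\theta)$ is at most $3\xi$. Its parameters $\ell,N,R,\kappa,\alpha,K,n$ are fixed in Section 4.

For a trajectory $\tau$ of length $N$, write
$$g_i(\tau)=\sum_{t<N}\gamma^tg_i(s_t,a_t),\qquad S_\theta(\tau)=\sum_{t<N}\psi_\theta(s_t,a_t).$$
From $n$ independent trajectories of $\pi_{\theta_k}$ we form
$$\hat f_i^k(\theta)=b_i-\frac1n\sum_\tau g_i(\tau)\,\mathbf 1\{\|S_{\theta_k}(\tau)\|\le1/R\}\prod_{t<N}\frac{\pi_\theta(a_t|s_t)}{\pi_{\theta_k}(a_t|s_t)},$$
$$\hat F_k=\frac{1-\gamma}{n}\sum_\tau\sum_{t<N}\gamma^t\psi_{\theta_k}(s_t,a_t)\psi_{\theta_k}(s_t,a_t)^\top.$$
The shortfalls are combined through a smoothed logarithm of their maximum:
$$U(x)=\frac1q\log\Big(1+\sum_{i=0}^m(x_i/\xi)_+^q\Big),\qquad q=2+\log(m+2).$$

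**Algorithm 1: Log-Proximal NPG.** Set $z_0=\theta_0$ and $p_0=0\in\mathbb R^{m+1}$. For $k=0,\dots,K$:

1. Run $n$ trajectories of $\pi_{\theta_k}$ and form $\hat f^k$ and $\hat F_k$.
2. If $\max_i\hat f_i^k(\theta_k)\le2\xi$, **return** $\theta_k$. Otherwise, **fail** unless $\hat F_k\succeq\frac\mu2I$.
3. Set $\hat v_k=\sum_ip_{k,i}\nabla\hat f_i^k(\theta_k)$ and $z_{k+1}=z_k-\alpha\hat F_k^{-1}\hat v_k$.
4. Let $\Psi_k(\theta)=U(\hat f^k(\theta))+\frac1{2\alpha}\|\theta-z_{k+1}\|_{\hat F_k}^2$. **Fail** if $\Psi_k(\theta_k)>3\ell$.
5. Find $\theta_{k+1}$ with $\Psi_k(\theta_{k+1})\le\Psi_k(\theta_k)$ and $\|\nabla\Psi_k(\theta_{k+1})\|\le\kappa/R$. Set $p_{k+1}=\nabla U(\hat f^k(\theta_{k+1}))$.

If the loop ends without returning, **fail**.

Here $\|x\|_F^2=x^\top Fx$. Step 5 needs no samples and no global optimization. The function $\Psi_k$ is coercive with a locally Lipschitz gradient, so gradient descent with backtracking from $\theta_k$ finds a suitable point.

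**Algorithm 2: Level Search.** The targets depend on a level $t$ in a finite grid $\mathcal T$. Call Algorithm 1 at the lowest level, and output $\theta_0$ if it fails. Otherwise, bisect $\mathcal T$ to find a successful level whose successor either failed or does not exist. Output the parameter found at that level. Every call starts from $\theta_0$ and uses fresh samples.

## 4 Analysis

We take $G,B,D_0\ge1\ge\mu>0$ without loss of generality.

**Assumption 2.** For all $\theta,\theta',s,a$, we have $\|\psi_\theta(s,a)\|\le G$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le B\|\theta-\theta'\|$.

**Assumption 3.** We have $D_{\pi^*}(\theta_0)\le D_0$, and $F(\theta)\succeq\mu I$ on
$$\Theta_0=\{\theta:D_{\pi^*}(\theta)\le D_{\pi^*}(\theta_0)+2\}.$$

Define the signed transfer error
$$\mathcal E_g^\pi(\theta)=\mathbf E_{\nu^\pi}\big[HA_g^{\pi_\theta}-\psi_\theta^\top F(\theta)^{-1}\nabla J_g(\theta)\big].$$
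The performance difference lemma [3] states that $J_g^\pi-J_g(\theta)=H\,\mathbf E_{\nu^\pi}A_g^{\pi_\theta}$. Since $\nabla D_\pi=-\mathbf E_{\nu^\pi}\psi_\theta$, we get
$$\mathcal E_g^\pi(\theta)=J_g^\pi-J_g(\theta)+\nabla D_\pi(\theta)^\top F(\theta)^{-1}\nabla J_g(\theta).\tag{1}$$

**Assumption 4.** For some $\beta\ge0$, we have $\mathcal E_g^{\pi^*}\le\beta$ on $\Theta_0$ for each $g\in\{r,r+\lambda c_1,\dots,r+\lambda c_m\}$.

**Remark 1.** By Jensen's inequality, the assumptions of [1] imply ours with $\beta=\sqrt{\epsilon_{\rm bias}}$. The bound of [1] also depends on $D_{\pi^*}(\theta_0)$. Our assumptions do not force $\theta_0$ to be good. For example, take one state, $a\in\{0,1\}$, $r=a$, $c_1=1-2a$ and $\pi_\theta(1)=(1+e^{-\theta})^{-1}$. Then $\Theta_0$ is compact and $\beta=0$, while $\theta_0=-1$ has a gap above $H/5$.

The learner knows $G,B,\mu,D_0,c_{\rm sl}$, but not $\beta$ or $\bar\pi$. The notation $\tilde{\mathcal O}$ hides polynomials in $\mathrm d,G,B,1/\mu,D_0$. It also hides logarithms of $H$, $m$, the inverse accuracy and the inverse failure probability $1/\delta$.

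For sufficiently large absolute constants $C_1,C_2$, set
$$\ell=C_1\log\frac{2\mathrm d(m+1)GBD_0H}{\mu\xi\delta},\quad N=\lceil H\ell\rceil,\quad R=\frac{\mu}{16G(G^2+B)\sqrt{N\ell}},$$
$$\kappa=\frac\mu{100B},\quad\alpha=\frac{\mu R^2}{108\ell},\quad K=\Big\lceil\frac{4(D_0+1)}\alpha\Big\rceil,\quad\epsilon_F=\frac{\kappa\mu\alpha}{GR},$$
$$n=\Big\lceil C_2\ell\Big[\Big(\frac{\mathrm d}{\kappa^2}+\frac{G^2D_0}\mu\Big)\frac{H^2}{\xi^2}+\frac{G^4}{\epsilon_F^2}\Big]\Big\rceil.$$
Then $N$, $K$ and $\epsilon_F^{-2}$ are $\tilde{\mathcal O}(H)$, and $n=\tilde{\mathcal O}(H^2\xi^{-2})$. One call of Algorithm 1 therefore executes $\tilde{\mathcal O}(H)$ policies and uses at most
$$(K+1)nN=\tilde{\mathcal O}(H^4\xi^{-2})\ \text{ samples}.\tag{2}$$

### 4.1 Local Accuracy of the Estimates

**Lemma 1.** We have $U\ge0$, $\nabla U\ge0$ and $\|\nabla U\|_1\le3/\xi$. If $\max_ix_i\le2H$, then $U(x)\le\ell$. If $\max_ix_i\ge\xi$, then $\nabla U(x)^\top x\ge1/2$.

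*Proof.* With $s=\sum_i(x_i/\xi)_+^q$, we have $\partial_iU=(x_i/\xi)_+^{q-1}/(\xi(1+s))$. By Hölder's inequality, the numerators sum to at most $(m+1)^{1/q}s^{1-1/q}\le e(1+s)$. The remaining claims follow from $U(x)\le1+\log(2H/\xi)$ and $\nabla U(x)^\top x=s/(1+s)$. ∎

Call round $k$ *accurate* if $\|\hat F_k-F(\theta_k)\|\le\epsilon_F$ and, for all $i$ and all $\|\theta-\theta_k\|\le R$,
$$|\hat f_i^k(\theta)-f_i(\theta)|\le\frac{\kappa\xi}3,\qquad\|\nabla\hat f_i^k(\theta)-\nabla f_i(\theta)\|\le\frac{\kappa\xi}{3R}.\tag{3}$$

**Lemma 2.** Under Assumption 2, the following hold.

(a) Given the past, round $k$ is accurate with probability at least $1-\delta/(2K+2)$.

(b) Given the past, $\nabla\hat f_i^k(\theta_k)$ is an average of $n$ i.i.d. vectors of norm at most $H/R$. Their mean is within $4He^{-\ell}/R$ of $\nabla f_i(\theta_k)$.

(c) If $\|\theta-\theta'\|\le R$, then $\|F(\theta)-F(\theta')\|\le\mu/8$.

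The next lemma shows that the centers track the executed parameters. Put $x_k=z_k-\theta_k$ and $y_k=z_{k+1}-\theta_k$, and define
$$X_k=\frac{\|x_k\|^2_{\hat F_{k-1}}}{2\alpha},\qquad Y_k=\frac{\|y_k\|^2_{\hat F_k}}{2\alpha},\qquad X_0=Y_0=0.$$

**Lemma 3.** Suppose that Assumption 2 holds, rounds $0,\dots,k$ are accurate, and round $k$ reaches step 3. Then it does not fail in step 4, we have $\|y_k\|,\|x_{k+1}\|\le R/3$, and
$$\sum_{j=1}^k(X_j+Y_j)\le3\ell+10\kappa k.$$

### 4.2 Global Convergence of the Subroutine

Call the targets *attainable* if there is a function $D\ge0$ with $D(\theta_0)\le D_0$, $\|\nabla D\|\le G$ and a $B$-Lipschitz gradient, such that $D(\theta)\le D(\theta_0)+1$ implies
$$F(\theta)\succeq\mu I\quad\text{and}\quad f_i(\theta)\le\nabla D(\theta)^\top F(\theta)^{-1}\nabla f_i(\theta)\ \text{ for all }i.\tag{4}$$

**Lemma 4.** Under Assumption 2, both of the following hold with probability at least $1-\delta$. Any parameter returned by Algorithm 1 satisfies $\max_if_i\le3\xi$. If the targets are attainable, the algorithm does not fail.

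### 4.3 Objective and Constraint Violation Rates

**Theorem 1.** Let Assumptions 1–4 hold, and let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. With the inputs given in Appendix D, Algorithm 2 outputs $\hat\theta$ such that, with probability at least $1-\delta$,
$$J_r^*-J_r(\hat\theta)\le\beta+\epsilon,\qquad\max_i\big(-J_{c_i}(\hat\theta)\big)\le(1-\gamma)c_{\rm sl}\beta+\epsilon.$$
It uses $\tilde{\mathcal O}(H^4\epsilon^{-2})$ samples and executes $\tilde{\mathcal O}(H)$ policies. Neither bound depends on $c_{\rm sl}$.

With $\beta=\sqrt{\epsilon_{\rm bias}}$, the right-hand sides are exactly those of Theorem 1 in [1]. Taking $\delta$ of order $\epsilon/H$ gives the same guarantee in expectation, after rescaling $\epsilon$.

To remove the violation altogether, we also compare with the Slater policy.

**Assumption 5.** We have $D_{\bar\pi}(\theta_0)\le D_0$. For $\pi\in\{\pi^*,\bar\pi\}$ and all $i$, the bounds $\mathcal E_r^\pi\le\beta$ and $\mathcal E_{c_i}^\pi\le c_{\rm sl}\beta/H$ hold on $\Theta_0$.

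For $\pi=\pi^*$, these error bounds follow from the assumptions of [1], because $c_i=((r+\lambda c_i)-r)/\lambda$. Only the conditions on $\bar\pi$ go beyond [1].

**Theorem 2.** Let Assumptions 1–3 and 5 hold. Let $\epsilon\in(0,1]$ satisfy $\beta+\epsilon\le H/(3D_0)$. For $\epsilon_c\in[0,\epsilon]$, put
$$\Delta=\epsilon_c+c_{\rm sl}\epsilon/H.$$
With the inputs given in Appendix E, Algorithm 2 outputs $\hat\theta$ such that, with probability at least $1-\delta$,
$$J_r^*-J_r(\hat\theta)\le2\beta+\epsilon,\qquad\min_iJ_{c_i}(\hat\theta)\ge-\epsilon_c.$$
It uses $\tilde{\mathcal O}(H^4\Delta^{-2})$ samples and executes $\tilde{\mathcal O}(H)$ policies.

### 4.4 A Matching Lower Bound

**Theorem 3.** There are absolute constants $C,H_0$ such that the following holds. Let $H\ge H_0$, $\epsilon\in(0,1]$, $\epsilon_c\in[0,\epsilon]$ and $c_{\rm sl}\in[1/H,H/2]$. Then there are a policy class and a family of finite CMDPs with $m=1$, differing only in their kernels, with two properties.

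(a) Every member satisfies Assumptions 1–5 with $\beta=\epsilon$ and $\mathrm d,G,B,D_0,1/\mu\le C\log^2H$.

(b) Suppose that a learner draws at most $T$ transitions, at state-action pairs of its adaptive choice. Suppose that on every member, with probability at least $2/3$, it outputs a policy $\pi$ with $J_r^\pi\ge J_r^*-3\epsilon$ and $J_{c_1}^\pi\ge-\Delta$. Then
$$T\ge\frac{H^4}{C\Delta^2\log^{12}H}.$$

The output in (b) need not belong to the policy class. On this family, Theorem 2 meets the requirement in (b), and so does Theorem 1 when $\epsilon_c=\epsilon$. Hence, among bounds polynomial in $\mathrm d,G,B,D_0,1/\mu$, both are optimal up to logarithms.

## 5 Conclusions and Limitations

We have determined how the sample complexity of CMDPs with general parameterization depends on the horizon, the Slater margin and the two tolerances. The optimal rate needs only $\tilde{\mathcal O}(H)$ policy updates.

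We have not optimized the computation or the dependence on $\mathrm d,G,B,1/\mu,D_0$. The feasibility guarantee concerns the output, not the policies used for exploration. The lower bound is asymptotic in $H$ and concerns the one-sided transfer condition. That condition is all that the proof in [1] uses, but we do not rule out a better rate under a mean-square condition on $\Theta_0$.

## A Proof of Lemma 2

We use Pinelis's inequality [16, Theorem 3.5]. If a Hilbert-space martingale $(M_j)$ starts at $0$ and its increments are bounded in norm by constants $a_j$, then
$$\Pr\Big(\sup_j\|M_j\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_ja_j^2}\Big).\tag{5}$$
Under $\pi_\theta$, the scores are martingale differences. A sum of $t$ of them therefore has second moment at most $tG^2$. Our parameters satisfy $NBR^2\le1/2$ and $1/(2R)\ge16G\sqrt{N\ell}$.

**Boundedness.** Let $W_\theta$ be the likelihood ratio in $\hat f_i^k$, and let $E=\{\|S_{\theta_k}\|\le1/R\}$. On $E$, for $\|\theta-\theta_k\|\le R$,
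$$\|S_\theta\|\le1/R+NBR\le3/(2R).$$
Since $\nabla\log W_\theta=S_\theta$, we get $W_\theta\le e^{3/2}<4.5$ and $\|\nabla W_\theta\|\le7/R$. Moreover, $\nabla W_\theta=W_\theta S_\theta$ is Lipschitz on the ball with constant $10.5/R^2+4.5NB\le13/R^2$. Hence
$$Z(\theta)=g_i(\tau)\mathbf 1_E\,(W_\theta,R\nabla W_\theta)$$
has norm at most $9H$ and is $15H/R$-Lipschitz there.

**Bias.** A change of measure gives $\mathbf E_{\theta_k}Z(\theta)=\mathbf E_\theta[g_i(\tau)\mathbf 1_E(1,RS_\theta)]$. Outside $E$ we have $\|S_\theta\|>1/(2R)$, so (5) gives $\Pr_\theta(E^c)\le2e^{-128\ell}$. By Cauchy–Schwarz, dropping $\mathbf 1_E$ changes the mean by at most $2He^{-\ell}$.

Without the indicator, the mean consists of the $N$-step value and $R$ times its gradient. Truncation at $N$ changes the value by at most $H\gamma^N$. It changes the gradient by at most
$$G\sum_{t\ge N}\gamma^t\sqrt{t+1}\le GH\gamma^N\sqrt{N+H}\le H\gamma^N/R.$$
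Since $\gamma^N\le e^{-\ell}$, the mean of $Z(\theta)$ is within $4He^{-\ell}$ of $(J_{g_i},R\nabla J_{g_i})(\theta)$. At $\theta=\theta_k$ we have $W_\theta=1$, which proves (b).

**Concentration.** Take a net of the ball with mesh $R\kappa\xi/(270H)$ and at most $(810H/(\kappa\xi))^{\mathrm d}\le e^{\mathrm d\ell}$ points. By (5) and the choice of $n$, the sample mean of $Z$ at a net point deviates by more than $\kappa\xi/9$ with probability at most $2e^{-3\mathrm d\ell}$. Passing from the net to the ball adds at most $\kappa\xi/9$, and so does the bias. This gives (3).

The matrix $\hat F_k$ averages i.i.d. matrices of Frobenius norm at most $G^2$. Its bias is at most $G^2e^{-\ell}\le\epsilon_F/2$. By (5), its deviation exceeds $\epsilon_F/2$ with probability at most $2e^{-\ell}$. A union bound over this event, the net and $i$ proves (a).

**Continuity of $F$.** We have $F(\theta)=(1-\gamma)\sum_t\gamma^t\mathbf E_\theta[\psi_\theta\psi_\theta^\top(s_t,a_t)]$. Moving from $\theta$ to $\theta'$ changes the integrand by at most $2GBR$. By integrating the score along the segment, it changes the law of the first $t+1$ pairs by at most $RG\sqrt{t+1}$ in $\ell_1$. The total change is at most $(2GB+G^3\sqrt H)R\le\mu/8$. ∎

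## B Proof of Lemma 3

Suppose that round $j$ passes step 4. Since $U\ge0$, both $Y_j$ and $X_{j+1}$ are at most $\Psi_j(\theta_j)\le3\ell$. Since $\hat F_j\succeq\frac\mu2I$,
$$\|y_j\|^2,\ \|x_{j+1}\|^2\le12\alpha\ell/\mu=R^2/9.$$
In particular, $\|\theta_{j+1}-\theta_j\|\le R$.

Let $1\le j\le k$. Step 5 of round $j-1$ gives
$$\Big\|\sum_ip_{j,i}\nabla\hat f_i^{j-1}(\theta_j)-\hat F_{j-1}x_j/\alpha\Big\|\le\kappa/R.$$
Apply (3) in rounds $j-1$ and $j$, together with $\|p_j\|_1\le3/\xi$. This yields $\|\alpha\hat v_j-\hat F_{j-1}x_j\|\le3\alpha\kappa/R$.

Lemma 2(c) and $\epsilon_F\le\mu/16$ give $\|\hat F_j-\hat F_{j-1}\|\le\mu/4$. Since $\hat F_jy_j=\hat F_jx_j-\alpha\hat v_j$,
$$\|y_j\|^2_{\hat F_j}\le\frac2\mu\Big(\frac\mu4\|x_j\|+\frac{3\alpha\kappa}R\Big)^2\le\frac\mu4\|x_j\|^2+\frac{36\alpha^2\kappa^2}{\mu R^2}.$$
Dividing by $2\alpha$ gives
$$Y_j\le X_j/2+\kappa,\tag{6}$$
which also holds for $j=0$. As $\hat f_i^k(\theta_k)\le2H$, Lemma 1 shows that $\Psi_k(\theta_k)\le\ell+3\ell/2+\kappa\le3\ell$. So round $k$ passes step 4.

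Put $u_j=U(f(\theta_j))\in[0,\ell]$. By Lemma 1 and (3), replacing $\hat f^j$ by $f$ changes $U$ by at most $\kappa$ at both $\theta_j$ and $\theta_{j+1}$. The descent condition in step 5 and (6) now give
$$u_{j+1}+X_{j+1}\le u_j+Y_j+2\kappa\le u_j+X_j/2+3\kappa.$$
Summing over $j<k$ shows that $\sum_{j=1}^kX_j\le2\ell+6\kappa k$. Applying (6) once more completes the proof. ∎

## C Proof of Lemma 4

With probability at least $1-\delta/2$, all executed rounds are accurate. The first claim then follows from step 2 and (3).

Suppose that the targets are attainable. Let $a_k=F(\theta_k)^{-1}\nabla D(\theta_k)$ if round $k$ is executed and $D(\theta_k)\le D(\theta_0)+1$. Otherwise let $a_k=0$. Both $a_k$ and $p_k$ are determined before round $k$ draws its samples, and $\|a_k\|\le G/\mu$.

Write $\mathbf E_k$ for the expectation given that history, and put $w_k=\alpha a_k^\top(\hat v_k-\mathbf E_k\hat v_k)$. By Lemma 2(b), $w_k$ is a sum of $n$ martingale differences, each bounded by $6\alpha GH/(n\mu\xi R)$. Since $K\alpha\le9D_0$, the squares of these bounds over all rounds sum to at most
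$$\frac{3G^2D_0H^2}{\mu\xi^2n}\le\frac3{C_2\ell}.$$
By (5), $\max_k|\sum_{j=1}^kw_j|\le1/4$ with probability at least $1-\delta/2$. We work on the intersection of the two events.

We show by induction that $D(\theta_k)\le D(\theta_0)+1$ in every executed round. Assume this up to round $k$, and assume that round $k$ does not return. By (4) and accuracy, it passes step 2. By Lemma 3, it passes step 4.

Fix $1\le j\le k$. Round $j$ did not return, so (3) gives $\max_i\hat f_i^{j-1}(\theta_j)\ge\xi$. Let $v_j=\sum_ip_{j,i}\nabla f_i(\theta_j)$. By (4) and Lemma 1,
$$a_j^\top v_j\ge p_j^\top f(\theta_j)\ge p_j^\top\hat f^{j-1}(\theta_j)-\kappa\ge\tfrac12-\kappa.$$
Lemma 2(b) and the choice of $\ell$ give
$$|a_j^\top(\mathbf E_j\hat v_j-v_j)|\le\frac{12GHe^{-\ell}}{\mu\xi R}\le\kappa.$$
Also,
$$\nabla D(\theta_j)^\top\hat F_j^{-1}\hat v_j=a_j^\top\hat v_j+a_j^\top\big(F(\theta_j)-\hat F_j\big)\hat F_j^{-1}\hat v_j.$$
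Since $\|\hat F_j^{-1}\hat v_j\|=\|x_j-y_j\|/\alpha\le R/\alpha$, the last term is at most $G\epsilon_FR/(\mu\alpha)=\kappa$ in absolute value.

Expanding both $D(z_{j+1})$ and $D(z_j)$ around $\theta_j$, we obtain
$$\begin{aligned}D(z_{j+1})-D(z_j)&\le-\alpha\nabla D(\theta_j)^\top\hat F_j^{-1}\hat v_j+\tfrac B2\big(\|x_j\|^2+\|y_j\|^2\big)\\&\le-\alpha\big(\tfrac12-3\kappa\big)-w_j+\tfrac{2B\alpha}\mu(X_j+Y_j).\end{aligned}$$
By Lemma 3, the last terms sum to at most $BR^2/18+\alpha k/5$. Since $z_1=\theta_0$ and $\kappa\le1/100$,
$$D(z_{k+1})\le D(\theta_0)+\tfrac12-\tfrac{\alpha k}4.\tag{7}$$
Therefore $D(\theta_{k+1})\le D(z_{k+1})+GR/3\le D(\theta_0)+1$, which completes the induction.

If no round up to $K$ returned, then (7) would give $D(z_{K+1})<0$. This is impossible. ∎

## D Proof of Theorem 1

Take $\xi=\epsilon/11$, and for $i\ge1$ set
$$g_0=r,\quad b_0=t,\qquad g_i=\frac{r+\lambda c_i}{1+\lambda},\quad b_i=\frac t{1+\lambda}.$$
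Use the grid
$$\mathcal T=\{-j\lambda\xi:0\le j\le\lceil H/\xi\rceil\}\cup\{j\xi:0\le j\le H/\xi\},\qquad j\in\mathbb Z.$$
The search makes $\mathcal O(\log(H/\xi))$ calls. Divide $\delta$ among them, so that the conclusions of Lemma 4 hold in every call. The resource bounds follow from (2).

The lowest level is at most $-\lambda H$, so that call returns in round $0$. By (1) and Assumptions 2–4, every level $t\le t^*:=J_r^*-\beta$ is attainable with $D=D_{\pi^*}$. Hence the final level satisfies $t\ge t^*-\lambda\xi$. If $t^*\ge0$, it also satisfies $t\ge t^*-\xi$.

**Objective.** If $t^*\ge0$, then $J_r(\hat\theta)\ge t-3\xi\ge t^*-4\xi$. If $t^*<0$, then $J_r(\hat\theta)\ge0>t^*$.

**Violation.** Let $v=\max_i(-J_{c_i}(\hat\theta))$, and suppose that $v>0$. The guarantees for $g_1,\dots,g_m$ give
$$J_r(\hat\theta)-\lambda v\ge J_r^*-\beta-(3+4\lambda)\xi.$$
Occupancy measures form a convex set. Mixing that of $\pi_{\hat\theta}$ with that of $\bar\pi$, with weight $v/(v+c_{\rm sl})$ on the latter, gives a feasible policy. Thus
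$$J_r(\hat\theta)\le J_r^*+Hv/c_{\rm sl}=J_r^*+\lambda v/2.$$
Combining the two inequalities and using $\lambda\ge2$, we get $v\le2\beta/\lambda+11\xi$. This is the claimed bound. ∎

## E Proof of Theorem 2

Take $\xi=\Delta/16\le\epsilon/8$, and for $i\ge1$ set
$$g_0=r,\quad b_0=t,\qquad g_i=c_i,\quad b_i=3\xi-\epsilon_c.$$
Let $\mathcal T$ be the grid of spacing $\xi$ in $[-H,H]$ that starts at $-H$. The probability and resource bounds follow as in Appendix D.

Put $w=(\beta+\epsilon/4)/H\le1/(3D_0)$ and $D=(1-w)D_{\pi^*}+wD_{\bar\pi}$. If $D(\theta)\le D(\theta_0)+1$, then
$$D_{\pi^*}(\theta)\le D_{\pi^*}(\theta_0)+\frac{1+wD_0}{1-w}\le D_{\pi^*}(\theta_0)+2,$$
so $\theta\in\Theta_0$. Average (1) over $\pi^*$ and $\bar\pi$ with the same weights. By Assumption 5, condition (4) holds whenever
$$t\le(1-w)J_r^*-\beta\qquad\text{and}\qquad b_i\le wc_{\rm sl}-\frac{c_{\rm sl}\beta}H=\frac{c_{\rm sl}\epsilon}{4H}.$$
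The second inequality holds by the choice of $\xi$. The first holds for $t\le t^*:=J_r^*-2\beta-\epsilon/4$, and $t^*\ge-H$.

The search therefore ends at a level $t\ge t^*-\xi$. Lemma 4 gives $J_r(\hat\theta)\ge t^*-4\xi\ge J_r^*-2\beta-\epsilon$ and $J_{c_i}(\hat\theta)\ge-\epsilon_c$. ∎

## F Proof of Theorem 3

Notation introduced here is local to this appendix, and $H$ is large throughout. Put
$$k=\lceil\log^2H\rceil,\quad n_0=\lfloor H/k^2\rfloor,\quad n=k^2n_0,\quad h=k^2/\sqrt{n_0},\quad\eta=100\Delta/H,\quad\Gamma=10^6.$$
Then $k^6/H\le h^2\le2k^6/H$. The family is indexed by $\sigma\in\Sigma=\{\pm k^{-1/2}\}^k$.

A quantity is *negligible* if it is $\mathcal O(H^{-a})$ for every fixed $a$, uniformly in all other variables. We write $\approx$ and $\lessapprox$ for relations that hold up to a negligible term. For functions of the parameter, $\approx$ includes their gradients.

### F.1 The CMDPs and the policy class

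An action has a component $a\in\{0,1\}$, a *door* in $\Sigma\cup\{0\}$, $2k$ *signs* and $2k$ four-valued *dials*.

The process starts at $s_0$. Door $0$ leads to a chain of $n$ steps, whose state stores all the signs chosen along the chain. A final state of the chain is called a *record*.

A *gate* $j$ is either a record or a nonzero door played at $s_0$. At a gate, the state stays unchanged with probability $\gamma$. It moves to the absorbing state $(j,\pm)$ with probability
$$\frac{1\mp\eta Z_\sigma(j)}{2H}.$$
For a door $\sigma'$, we set $Z_\sigma(\sigma')=\mathbf 1\{\sigma'\ne\sigma\}$. For records, $Z_\sigma\ge0$ is defined in F.2.

The reward is $a$. The cost is $(c_{\rm sl}/H)(1-2a)$, with an additional $\pm\frac12$ in the states $(j,\pm)$. If absorption occurs at time $\tau$ through gate $j$, every policy satisfies
$$J_{c_1}^\pi=c_{\rm sl}-\frac{2c_{\rm sl}}HJ_r^\pi-L_\sigma(\pi),\qquad L_\sigma(\pi)=50\Delta\,\mathbf E_\pi[\gamma^\tau Z_\sigma(j)]\ge0.\tag{8}$$
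Let $\pi^*$ and $\bar\pi$ both play door $\sigma$ at $s_0$. Let $\pi^*$ choose $a$ uniformly, and let $\bar\pi$ choose $a=0$. By (8), $\pi^*$ is optimal with $J_r^*=H/2$, and $J_{c_1}^{\bar\pi}=c_{\rm sl}$.

The parameter is $\theta=(x,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, and $\theta_0=0$. In $\pi^*$, $\bar\pi$ and $\pi_\theta$, the action components are independent given the state, and unspecified components are uniform.

A *dial at angle $t$* takes the value $i\in\{0,1,2,3\}$ with probability $(2+\cos(3t/2+i\pi/2))^2/18$. Its Fisher information in $t$ is identically $1$. The policy $\pi_\theta$ acts as follows.

- **Every state.** It plays $a=1$ with probability $p=(1+e^{-x})^{-1}$.
- **State $s_0$.** It plays door $\sigma'\in\Sigma$ with probability $4^{-k}\exp(-\Gamma\iota(\|y\|^2+\|z-\sigma'\|^2))$, and door $0$ otherwise. Here $\iota$ is smooth and nondecreasing, is the identity on $[0,2]$, and is constant on $[3,\infty)$.
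- **Chain states.** For each coordinate $t$ of $(y,z)$, it draws a sign with mean $b(t)$. Here $b$ is smooth, $b(t)=t/8$ on $[-3,3]$, $|b|\le\frac12$, $|b'|\le\frac18$, and $b'$ has compact support. It also sets a dial at angle $\int_0^t\sqrt{1-b'^2/(1-b^2)}$. Together, the sign and the dial have Fisher information $1$.
- **A record and its two absorbing states.** It sets the dials at the angles $\Lambda^{1/2}(y,z)$, where
$$\Lambda=I-\gamma^{-n}\begin{pmatrix}0&\hat M\\\hat M&0\end{pmatrix}.$$
The symmetric matrix $\hat M$ is a function of the record, defined in F.2. It satisfies $\|\hat M\|\le1/20$, so $\Lambda\succ0$.

This class does not depend on $\sigma$. It satisfies Assumption 2 with $G,B=\mathcal O(k)$.

### F.2 The functions of a record

Split the record into $k^2$ blocks of $n_0$ steps. In each block, let $(\hat y,\hat z)$ be eight times the average of the signs. Assume $\|y\|,\|z\|\le2.5$, which holds on $\Theta_0$ by (10) below. Then these estimates are unbiased.

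Let $\Pi_R$ be the projection onto the centered ball of radius $R$. Put
$$Y=y/h,\quad\hat Y=\hat y/h,\quad\hat q=\Pi_{10}\hat Y,\quad q=\mathbf E\hat q,\quad\zeta=\mathbf E\,\Pi_{1/100}\hat z,\quad z^\circ=\mathbf E\,\Pi_4\hat z.$$
By Hoeffding's inequality, $\|\hat y-y\|,\|\hat z-z\|\le h/k$ except with negligible probability. The score of a record is polynomially bounded in $H$, so this exceptional event also has a negligible effect on gradients. Consequently:

- $z^\circ\approx z$, and $\zeta\approx z$ if $\|z\|\le1/200$;
- $q\approx Y$ if $\|Y\|\le9$, and $\|q\|\ge8$ if $\|Y\|\ge9$.

Flipping one sign moves $\hat q$ by at most $16/(n_0h)$. Hence $\|\partial q/\partial Y_i\|\le1$ for each $i$. A direct computation gives
$$W:=\mathbf E\|\hat Y\|^2=(1-1/n_0)\|Y\|^2+64/k^3.$$

For a Lipschitz function $\phi$ on $[-100,100]$, let $\mathcal B\phi$ be its Bernstein polynomial of degree $k$. Given $k$ independent unbiased estimates of $t$ in this interval, round each one independently and without bias to $\pm100$. The conditional expectation of $\phi$ at the rounded average is then an unbiased estimate of $\mathcal B\phi(t)$. Moreover,
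$$(\mathcal B\phi)'(t)=\frac k{200}\mathbf E\big[\phi(t_{J+1})-\phi(t_J)\big],\quad t_J=-100+\frac{200J}k,\quad J\sim\mathrm{Bin}\Big(k-1,\frac{t+100}{200}\Big).\tag{9}$$
So $\mathcal B$ preserves monotonicity. By Hoeffding's inequality, values of $\phi$ beyond any fixed distance from $t$ have a negligible effect on $\mathcal B\phi(t)$ and its derivative. The same is true of the estimate, with $t$ replaced by the average of its $k$ inputs.

Let $\chi_{a,b}$ equal $1$ below $a$, equal $0$ above $b$, and be linear in between. Put $\bar\chi_{a,b}=\mathcal B\chi_{a,b}$ and $\varphi=\mathcal B\varphi_0$, where
$$\varphi_0(t)=e^{-ht}\big[2\chi_{1/4,1/2}(t)+(-t-\tfrac12)_+\big].$$
Then
$$0\le\varphi\le110,\qquad-9\le\varphi'\le-\tfrac h2\varphi.$$
For the last inequality, use (9) and $\varphi_0(t_{J+1})\le e^{-200h/k}\varphi_0(t_J)$, and note that $\mathbf E\varphi_0(t_J)\ge\varphi(t)$ by monotonicity. In addition, $\varphi'\le-\frac12$ for $t\le-0.9$, and $\varphi\approx0$ for $t\ge0.9$.

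Now define
$$t=(\sigma-\zeta)^\top q,\qquad S=\bar\chi_{10^{-6},\,2\cdot10^{-6}}(\sigma^\top z^\circ),\qquad V=k\big(1-\bar\chi_{5,6}(\|q\|^2)\big)W,$$
$$\Phi=S\,(\varphi(t)+V),\qquad M=\frac{\bar\chi_{25,36}(\|q\|^2)}{5000}\Big[\big(\bar\chi_{2,3}(\|q\|^2)+\|q\|^2\big)I-qq^\top\Big].$$
Estimate $t$ by $(\sigma-\Pi_{1/100}\hat z)^\top\hat q$, and estimate $W$ by $\|\hat Y\|^2$. Estimate $\|q\|^2$ and $qq^\top$ by the inner product and the symmetrized outer product of two independent copies of $\hat q$. Use disjoint blocks for different factors, which takes $\mathcal O(k)$ blocks in all.

This gives an unbiased estimate $\hat M$ of $M$, with $\|\hat M\|\le201/5000$. It also gives an unbiased estimate of $\Phi$, which we take as the definition of $Z_\sigma$ on records:
$$Z_\sigma=\hat S\,(\hat\varphi+\hat V).$$
We have $0\le Z_\sigma\le110+64H/k^4$, so $\eta Z_\sigma\le1/2$ and the kernel is well defined. Neither $\hat M$ nor $\hat V$ depends on $\sigma$.

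### F.3 Proof of part (a)

For $\pi\in\{\pi^*,\bar\pi\}$, let $p_\pi$ be the probability of $a=1$. Since $d^\pi(s_0)=1/(1+\gamma)$,
$$D_\pi(\theta)=\frac{k\log4+\Gamma\iota(\|y\|^2+\|z-\sigma\|^2)}{1+\gamma}+\mathrm{KL}\big(\mathrm{Ber}(p_\pi)\,\|\,\mathrm{Ber}(p)\big).$$
So we can take $D_0=\mathcal O(k)$. On $\Theta_0$, the product $p(1-p)$ is bounded below by an absolute constant, and
$$\|y\|^2+\|z-\sigma\|^2\le1+4\cdot10^{-6}.\tag{10}$$

The Fisher matrix is block diagonal, with $x$-block $p(1-p)$. Nonzero doors have negligible probability. Up to that error, the chain has occupancy $\gamma-\gamma^{n+1}$ and the states after it have occupancy $\gamma^{n+1}$. The $(y,z)$-block is therefore
$$\approx\gamma\begin{pmatrix}I&-M\\-M&I\end{pmatrix},\qquad\text{where }0\preceq M\preceq\tfrac{101}{5000}I.$$
This proves Assumption 3 with a constant $\mu$.

Put $u=\sigma-z$ and $Q=(I-M^2)^{-1}$. Let a dot denote differentiation along the vector field
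$$\dot y=Q(Mu-y),\qquad\dot z=Q(u-My).$$
Up to a negligible error, the $(y,z)$-part of $-F^{-1}\nabla D_\pi$ is this field multiplied by $\Gamma'=2\Gamma/(\gamma+\gamma^2)\ge\Gamma$.

Since $J_r(\theta)=Hp$ and $\partial_xD_\pi=p-p_\pi$, identity (1) gives $\mathcal E_r^\pi=0$. Also, $L_\sigma(\pi_\theta)/\Delta\approx A\Phi$ with $A=50\gamma^{n+2}/(1+\gamma)$. By (1) and (8),
$$\mathcal E_{c_1}^\pi/\Delta\lessapprox A(\Phi+\Gamma'\dot\Phi).$$
It suffices to prove that
$$\dot\Phi\lessapprox-10^{-5}\Phi\quad\text{on }\Theta_0.\tag{11}$$
Indeed, (11) bounds $\mathcal E_{c_1}^\pi$ above by a negligible multiple of $\Delta\le2\epsilon$. Since $\lambda\le2H^2$, Assumptions 4 and 5 then hold with $\beta=\epsilon$.

If $\sigma^\top z\ge3\cdot10^{-6}$, then $S\approx0$ and (11) holds. Otherwise, (10) gives $\|y\|,\|z\|\le1/200$. In that case $\sigma^\top\dot z\ge0.9$, so $\dot S\lessapprox0$. It remains to prove (11) with $\varphi(t)+V$ in place of $\Phi$.

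**The term $V$.** If $\|Y\|\le2$, then $V\approx0$. If $\|Y\|\ge2$, then $MY$ is negligible, so the derivative of $\|Y\|^2$ is $-2\|Y\|^2$ up to a negligible term. Hence $\dot W\lessapprox-W$. The factor $1-\bar\chi_{5,6}(\|q\|^2)$ is $\approx$ a nondecreasing function of $\|Y\|^2$ when $\|Y\|\le9$, and it is $\approx1$ otherwise. Thus $\dot V\lessapprox-V$ in all cases.

**The term $\varphi(t)$.** For $\|Y\|\le9$, we have $t\approx u^\top Y$. The derivative of $u^\top Y$ is
$$h^{-1}u^\top QMu-2u^\top QY+hY^\top QMY.$$
Since $QM\succeq M\succeq0$ and $\|Q-I\|\le1/2000$,
$$\dot t\ge h^{-1}u^\top Mu-2t-0.01.\tag{12}$$
For $\|Y\|\ge9$, the matrix $M$ is negligible, and so $\|\dot q\|\le2\sqrt k\|Y\|$. There are four cases.

1. *$\|Y\|\ge3$.* Here $\dot t\ge-\mathcal O(\sqrt k\|Y\|)$, while $V\ge k\|Y\|^2/2$. So $\varphi'\dot t\le V/2$ and $\varphi\le V$. It follows that $\varphi'\dot t+\dot V\lessapprox-(\varphi+V)/4$.
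2. *$\|Y\|\le3$ and $|t|\le0.9$.* We have
$$5000\,u^\top Mu\approx\|u\|^2\bar\chi_{2,3}(\|Y\|^2)+\|u\|^2\|Y\|^2-(u^\top Y)^2.$$
This exceeds $0.17$: use the first term if $\|Y\|\le1$, and the other two if $\|Y\|\ge1$. By (12), $\dot t\ge2\cdot10^{-5}/h$. Hence $\varphi'\dot t\le-10^{-5}\varphi$.
3. *$\|Y\|\le3$ and $t\le-0.9$.* By (12), $\dot t\ge1$. Hence $\varphi'\dot t\le-\frac12\le-\varphi/220$.
4. *$\|Y\|\le3$ and $t\ge0.9$.* Both $\varphi$ and $\varphi'\dot t$ are negligible.

This proves (11), and with it part (a).

### F.4 Proof of part (b)

Define a reference CMDP by setting $Z_0=1$ at doors and $Z_0=2+\hat V$ at records.

Call $\sigma$ *exceptional* for a door if it equals that door. Call it exceptional for a record if, in some block, $|\sigma^\top\hat q|$ or $|\sigma^\top\Pi_4\hat z|$ exceeds $5\cdot10^{-7}$. These vectors have norm at most $10$. By Hoeffding's inequality, only a negligible fraction of $\Sigma$ is exceptional for any fixed gate.

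Suppose that $\sigma$ is not exceptional for a record. Then $\hat S\approx1$, and all estimates of $t$ lie in $[-0.11,0.11]$. Hence $\hat\varphi=2+\mathcal O(h)$. For every gate $j$, we conclude that
$$Z_\sigma(j)\ge1\ \text{ unless }\sigma\text{ is exceptional},\qquad\frac1{|\Sigma|}\sum_\sigma\big(Z_\sigma(j)-Z_0(j)\big)^2=\mathcal O(h^2).\tag{13}$$

**A fixed policy rarely succeeds.** By (8), a successful policy has $L_\sigma\le\Delta+6c_{\rm sl}\epsilon/H\le7\Delta$. That is, $\mathbf E[\gamma^\tau Z_\sigma(j)]\le0.14$.

The law of $(\tau,j)$ does not depend on $\sigma$. At most $n+1$ steps before absorption are spent outside gates, so
$$\mathbf E\gamma^\tau\ge\frac{\gamma^{n+2}}{1+\gamma}\ge\frac16.$$
By (13), success requires $\sigma$ to be exceptional for $j$ with probability at least $0.02$. By Markov's inequality, any fixed policy therefore succeeds for only a negligible fraction of $\Sigma$.

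**Information per sample.** Let $\mathbb P_\sigma$ and $\mathbb P_0$ be the laws of the learner's history and output in the corresponding CMDPs. Consider the event that the output succeeds for $\sigma$. Its average probability over $\sigma$ is negligible under $\mathbb P_0$, while its probability under $\mathbb P_\sigma$ is at least $2/3$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\sigma)$ is at least $1/2$.

Only samples at gates contribute to this divergence. Bounding KL by the $\chi^2$ divergence, a sample at gate $j$ contributes at most $2\eta^2(Z_\sigma(j)-Z_0(j))^2/H$. The chain rule and (13) now give
$$\frac12\le\mathcal O\Big(\frac{T\eta^2h^2}H\Big)=\mathcal O\Big(\frac{T\Delta^2k^6}{H^4}\Big).$$
Since $k=\lceil\log^2H\rceil$, part (b) follows. ∎
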